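# THE EXTENSION COMPLEXITY OF THE LINEAR ORDERING POLYTOPE

Claude

*Autonomous unpublished manuscript*

Let $P^n_{\rm LO}$ be the linear ordering polytope on $n$ nodes. Dynamic programming over subsets gives a linear system with $n2^{n-1}$ inequalities whose solution set projects onto $P^n_{\rm LO}$. We show that every such system, whatever its auxiliary variables and coefficients, has at least $2^{n-O(n^{4/5}\log n)}$ inequalities. The best earlier bound known to us is $(3/2)^{\lfloor n/2\rfloor}$. By the same method, the weak order polytope and the interval order polytope have extension complexity $3^{(1+o(1))n}$. Thus the network flow formulations of these three polytopes are optimal up to subexponential factors. We also show that the known flow formulation of the semiorder polytope is not.

*Key words*: Linear Ordering Polytope, Extended Formulations, Faces of Polyhedra, Weak Orders, Interval Orders.

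## 1. Introduction and notation

Let $V$ be a set of $n$ nodes. The incidence vector $x$ of a strict partial order on $V$ has $x_{uv}=1$ if $u$ precedes $v$, and $x_{uv}=0$ otherwise. The *linear ordering polytope* $P^n_{\rm LO}$ is the convex hull of the incidence vectors of the linear orderings of $V$. It is a face of the *acyclic subgraph polytope* $P^n_{\rm AC}$ of the complete digraph.

Grötschel, Jünger and Reinelt (1985) studied the facets of $P^n_{\rm LO}$ in order to solve the linear ordering problem by linear programming. Their system of trivial, 3-dicycle, fence and Möbius ladder inequalities is only a partial description, and complete lists of facets are known only for small $n$. We ask how large a complete description must be when auxiliary variables are allowed.

An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set is mapped onto $P$ by an affine map. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in such a system. It does not increase when $P$ is replaced by a face or by an affine image.

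One complete description is easy to state. Take the network whose nodes are the subsets of $V$, with an arc from $S$ to $S\cup\{v\}$ whenever $v\notin S$. Its paths from $\emptyset$ to $V$ correspond to the linear orderings. Hence $P^n_{\rm LO}$ is the image of the set of nonnegative unit flows $f$ from $\emptyset$ to $V$ under the map

$$x_{uv}=\sum_{S:\ u\in S,\ v\notin S} f_{S,\,S\cup\{v\}} . \tag{1.1}$$

This formulation has $n2^{n-1}$ inequalities. In random utility theory it corresponds to the Block–Marschak inequalities, cf. Falmagne (1978) and Fiorini (2004). Our main result, Theorem (4.2), is that no essentially smaller one exists:

$$2^{\,n-O(n^{4/5}\log n)}\le \operatorname{xc}(P^n_{\rm LO})\le n2^{n-1}.$$

Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter (2018) present (1.1) together with flow formulations for three related polytopes. A partial order is a *weak order* if it is induced by comparing real numbers assigned to the nodes, with ties allowed. It is an *interval order* if the nodes can be assigned intervals such that $u$ precedes $v$ exactly when the interval of $u$ lies entirely to the left of that of $v$. It is a *semiorder* if these intervals can be taken of equal length. We denote the corresponding polytopes by $P^n_{\rm WO}$, $P^n_{\rm IO}$ and $P^n_{\rm SO}$.

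Their flow formulations have $3^n-2^n$, at most $n3^n$, and $2^{\Theta(n\log n)}$ inequalities, respectively. We prove that the base 3 is optimal for the first two. For semiorders, where these authors left the range between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ open, we give a formulation of size $2^{O(n\log\log n)}$.

The earlier lower bounds for all four polytopes come from the *Boolean quadric polytope*

$$P^d_{\rm BQ}=\operatorname{conv}\{(y_uy_v)_{1\le u\le v\le d}\mid y\in\{0,1\}^d\}.$$

Building on Yannakakis (1991) and de Wolf (2003), Fiorini, Massar, Pokutta, Tiwary and de Wolf (2015) proved that its extension complexity is exponential. Kaibel and Weltge (2015) obtained the bound $(3/2)^d$. Maksimenko (2017) showed that $P^d_{\rm BQ}$ is isomorphic to a face of $P^{2d}_{\rm LO}$. Together these results give $(3/2)^{\lfloor n/2\rfloor}$.

Both steps have to be replaced in order to reach the correct exponent. In Section 2 we encode one bit in almost every node of a linear ordering, rather than in every pair of nodes. For the other three polytopes we encode one ternary digit in almost every node. Section 3 contains a counting theorem for linear forms over the Eisenstein integers, which covers both encodings. The results are put together in Section 4.

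Logarithms are to the base 2. We put $\lambda(d)=d^{4/5}\log d$ and $e(t)=\exp(2\pi i t)$, and $[\,\cdot\,]$ is the indicator of a statement.

## 2. Faces of the order polytopes

Call a function on the vertices of a face $F$ *affine on $F$* if it agrees there with an affine function of $x$. If such a function is nonnegative, its zeros are the vertices of a face of $F$.

**(2.1) Theorem.** *There is a constant $c$ such that, for $d\ge2$ and $n\ge d+c\sqrt{d\log d}$, the polytope $P^d_{\rm BQ}$ is an affine image of a face of $P^n_{\rm LO}$.*

**Proof.** Deleting a node projects $P^{n+1}_{\rm LO}$ onto $P^n_{\rm LO}$. So it suffices to give the construction for one $n=d+O(\sqrt{d\log d})$. Set

$$p=\lceil\sqrt{d\log d}\,\rceil,\qquad r=\lceil d/p\rceil,\qquad l=\lceil\log(p+1)\rceil,\qquad q=p+l .$$

Take an array with $r$ rows and $q$ columns. Place $d$ *data nodes* in distinct cells of the first $p$ columns, and a *counter node* in every cell of the last $l$ columns. Data nodes get the weight $g_u=1$. The counter nodes of each row get the weights $-1,-2,\dots,-2^{l-1}$. Add $2q+1$ further nodes $h_0,\dots,h_{2q}$. Altogether there are $d+rl+2q+1=d+O(\sqrt{d\log d})$ nodes.

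First pass to the face on which $x_{h_{j-1}h_j}=1$ for all $j$. We call the space between $h_{j-1}$ and $h_j$ *slot $j$*. For every node $u$ of the array, lying in column $j$, impose

$$x_{h_{j-1}u}=1,\qquad x_{uh_{q+j}}=1,\qquad x_{h_ju}=x_{h_{q+j-1}u}.$$

The last equation comes from an inequality that is valid on the face, because $h_j$ precedes $h_{q+j-1}$. So we obtain a face $F_1$. Its vertices are exactly the orderings in which $h_0,\dots,h_{2q}$ appear in this order and every node $u$ of column $j$ lies in slot $j$ or slot $q+j$. Put $s_u=x_{h_ju}$, so that $s_u=1$ in the second case. Every 0/1 vector $s$ occurs.

Suppose the column of $u$ is to the left of the column of $v$. Then $v$ precedes $u$ if and only if $s_u=1$ and $s_v=0$. Therefore

$$s_us_v=s_u-x_{vu}. \tag{2.2}$$

Thus products belonging to different columns are affine on $F_1$. The nodes of a row lie in different columns, and $s_u^2=s_u$. Hence, for each row, $(\sum_{u\in\text{row}}g_us_u)^2$ is a nonnegative affine function on $F_1$. It follows that the equations

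$$\sum_{u\in \text{row}}g_us_u=0\qquad\text{for all rows} \tag{2.3}$$

define a face $F_2$ of $F_1$. They say that the counter nodes of a row hold the binary expansion of the sum of its data bits. So every 0/1 assignment to the data nodes still occurs on $F_2$.

Now let $u$ and $v$ be different data nodes of the same column. Multiplying equation (2.3) for the row of $u$ by $s_v$ gives

$$s_us_v=-\sum_{w\in\text{row of }u,\ w\ne u} g_w\,s_ws_v .$$

No $w$ in this sum lies in the column of $v$. By (2.2), the right-hand side is affine on $F_2$. Hence all products of data bits are affine on $F_2$, and they map $F_2$ onto $P^d_{\rm BQ}$. □

For the other polytopes we use the following faces.

**(2.4) Lemma.** *Each of the polytopes $P^{d+3}_{\rm WO}$, $P^{d+8}_{\rm IO}$, $P^{d+8}_{\rm SO}$ has a face $F$ with a map from its vertices onto the set of functions $\ell:\{1,\dots,d\}\to\{0,1,2\}$, such that*

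(a) *the functions $[\ell_u=j]$ are affine on $F$;*

(b) *$x_{uv}=[\ell_u<\ell_v]$ on the vertices of $F$, for distinct $u,v\in\{1,\dots,d\}$.*

**Proof.** For weak orders, add nodes $h_0,h_1,h_2$ and pass to the face on which they form a chain. On this face each $u$ is tied with at most one of them, that is,

$$\sum_j(1-x_{uh_j}-x_{h_ju})\le1 .$$

Impose equality, and let $h_{\ell_u}$ be the node tied with $u$. Then (a) and (b) hold, and every $\ell$ occurs.

For interval orders and semiorders, add eight nodes and pass to the face on which they form the chain $p_0,p_0',h_1,p_1,p_1',h_2,p_2,p_2'$. For every $u$ impose $x_{up_0'}=x_{p_2u}=0$ and, for $j=1,2$,

$$x_{uh_j}+x_{h_ju}=1,\qquad x_{p_{j-1}u}=x_{h_ju},\qquad x_{up_j'}=x_{uh_j}.$$

Each equation comes from an inequality valid on that face, so we obtain a face $F$. Put $\ell_u=x_{h_1u}+x_{h_2u}$. Since $x_{h_1u}\ge x_{h_2u}$, statement (a) holds.

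If $\ell_u<\ell_v$, then some $h_j$ lies between $u$ and $v$, so $u$ precedes $v$. Suppose $\ell_u=\ell_v=j$. The equations make both nodes incomparable with $p_j$ and with $p_j'$. Hence both intervals contain the gap between the intervals of $p_j$ and $p_j'$, and $u,v$ are incomparable. This proves (b).

Every $\ell$ is realized by intervals of length 2. Use the left endpoints $10j$ for $p_j$, $10j+3$ for $p_j'$, $10j-4$ for $h_j$, and $10\ell_u+\frac32$ for $u$. □

Let $\zeta=\exp(i\pi/3)$ and $Y=\{0,1,\zeta\}$. For complex vectors we write $a^Ty=\sum_u a_uy_u$, without conjugation.

**(2.5) Lemma.** *On a face $F$ as in (2.4), put $y_u=0,1,\zeta$ according as $\ell_u=0,1,2$. Then $|a^Ty-b|^2$ is affine on $F$ for all $a\in\mathbb C^d$ and $b\in\mathbb C$.*

**Proof.** With $\omega=\zeta^2$ we have $y_u=\frac13(1+\zeta)(1-\omega^{\ell_u})$. Hence $|a^Ty-b|^2$ is a complex linear combination of the functions $1$, $\omega^{\pm\ell_u}$ and $\omega^{\ell_u-\ell_v}$. By (2.4)(a), $\ell_u$ and $\omega^{\pm \ell_u}$ are affine on $F$.

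By (2.4)(b), the residues of $\ell_u-\ell_v$ and $\ell_v-\ell_u$ modulo 3 are

$$\ell_u-\ell_v+3x_{uv}\qquad\text{and}\qquad \ell_v-\ell_u+3x_{vu}.$$

This pair takes the three affinely independent values $(0,0)$, $(1,2)$, $(2,1)$. So every function of $\ell_u-\ell_v$ modulo 3, in particular $\omega^{\ell_u-\ell_v}$, is an affine function of the pair. Taking real parts proves the claim. □

## 3. Rectangles that avoid a value

Let $E=\{p+q\zeta\mid p,q\in\mathbb Z\}$ be the ring of Eisenstein integers. We identify $p+q\zeta$ with the point $(p,q)\in\mathbb Z^2$, and write $\|\cdot\|$ for the maximum norm of $\mathbb R^2$. A vector of $E^d$ thus has $2d$ integer coordinates. The aim of this section is the following theorem.

**(3.1) Theorem.** *There is a constant $C$ such that for every $d\ge2$ there is a positive integer $M\le2^{C\lambda(d)}$ with the following property. Let $U$ be the set of all $a\in E^d$ whose $2d$ coordinates lie in $\{0,\dots,M-1\}$. Suppose that $\mathcal A\subseteq U$, $R\subseteq Y^d$ and $b\in E$ satisfy*

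$$a^Ty\ne b\qquad\text{for all }a\in\mathcal A,\ y\in R .$$

*Then at most $2^{C\lambda(d)}|U|$ pairs $(a,y)\in\mathcal A\times R$ satisfy $a^Ty=b+1$.*

The proof splits the indicator of the equation $a^Ty=b$ into a slowly varying part and an oscillating part. The oscillating part is small on average over $a$. The slowly varying part can be interpolated from its values at nearby members of $\mathcal A$, where the indicator vanishes. This replaces the trivial estimate, roughly, by its square root. We repeat the step on $\log d$ scales.

Write $y_u=\alpha_u+\beta_u\zeta$ for $y\in Y^d$, and call the $2d$ numbers $\alpha_u,\beta_u\in\{0,1\}$ the *bits* of $y$. The *norm* of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative. From $(p+q\zeta)\zeta=-q+(p+q)\zeta$ we get:

**(3.2)** If $\|a_u\|\le\kappa$ for all $u$, then $\|a^Ty\|\le2d\kappa$ for all $y\in Y^d$. Each of the two coordinates of $a^Ty$ is a linear polynomial in the bits, of norm at most $3d\kappa$.

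We fix the parameters

$$k=\lceil d^{1/5}\rceil,\qquad \rho=64kd\,2^k,\qquad \Lambda=26d^2\,3^{\lceil d/k\rceil},\qquad L=\lceil\log d\rceil,\qquad M=\rho\Lambda^L .$$

There are $m=k(k+1)/2$ monomials of degree less than $k$ in two variables. Let $\Delta\le k^3$ be the sum of their degrees, and put $W=(m!)^2(3d\rho)^{2\Delta}$. Then

$$\log W=O(d^{4/5}),\qquad \log M=O(\lambda(d)). \tag{3.3}$$

For $0\le j\le L$, cut $\{0,\dots,M-1\}$ into consecutive intervals of $\rho\Lambda^j$ integers. This partitions $U$ into *boxes of level $j$*. For a box $B$ put

$$R_B=\{y\in R\mid a^Ty=b+1\text{ for some }a\in B\}.$$

Note that $B'\subseteq B$ implies $R_{B'}\subseteq R_B$. Define

$$Z_j=\sum_{B\text{ of level }j}|\mathcal A\cap B|\,|R_B| .$$

The number of pairs to be estimated is at most $Z_0$, and $Z_L\le3^d|U|$.

In the next three lemmas $j<L$ is fixed. We put

$$s=\Lambda^j,\qquad \sigma=\rho s,\qquad \theta=\frac{d}{\sigma\Lambda},\qquad \Omega=[-\tfrac12,\tfrac12]^2\setminus[-\theta,\theta]^2 .$$

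For a set $T$ of bits, let $y^T$ be their product. For a box $B$ of level $j+1$ and $a\in B$, define $\varepsilon_B(a)\ge0$ by

$$\varepsilon_B(a)^2=\sum_{|T|\le2\Delta}\ \int_\Omega\Big|\sum_{y\in R_B}y^T e(\langle\xi,a^Ty\rangle)\Big|^2d\xi ,$$

where $\langle\cdot,\cdot\rangle$ is the scalar product of $\mathbb R^2$. The first lemma is an elementary inequality of large sieve type, cf. Montgomery (1978).

**(3.4) Lemma.** *Let $C_1=8(2d+1)^{2\Delta}$. Every box $B$ of level $j+1$ satisfies*

$$\sum_{a\in B}\varepsilon_B(a)^2\le C_1|B|\,|R_B| .$$

**Proof.** Fix $\xi\in\Omega$ and $T$, and write $B=I_1\times\dots\times I_d$ with $I_u\subseteq E$. For $\eta,\eta'\in Y$, let $H_u(\eta,\eta')$ be the average of $e(\langle\xi,t(\eta-\eta')\rangle)$ over $t\in I_u$. This is a Hermitian $3\times3$ matrix with unit diagonal.

If $\eta\ne\eta'$, then $\eta-\eta'$ is, up to sign, one of $1,\zeta,\zeta^2$. For $t=p+q\zeta$ the corresponding phases are

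$$p\xi_1+q\xi_2,\qquad p\xi_2+q(\xi_2-\xi_1),\qquad p(\xi_2-\xi_1)-q\xi_1 .$$

Each involves two of the three numbers $\xi_1,\xi_2,\xi_2-\xi_1$. If two of these were within $\theta/2$ of integers, all three would be within $\theta$ of integers, contrary to $\xi\in\Omega$. So in each phase the coefficient of $p$ or of $q$ has distance more than $\theta/2$ from $\mathbb Z$.

Both $p$ and $q$ run through $\sigma\Lambda$ consecutive integers. Summing a geometric series gives $|H_u(\eta,\eta')|\le1/(\sigma\Lambda\theta)=1/d$. Hence the spectral norm of $H_u$ is at most $1+2/d$.

Put $f(y)=y^T$ for $y\in R_B$ and $f(y)=0$ otherwise. Then

$$\frac1{|B|}\sum_{a\in B}\Big|\sum_yf(y)e(\langle\xi,a^Ty\rangle)\Big|^2=f^T(H_1\otimes\dots\otimes H_d)f\le\Big(1+\frac2d\Big)^d|R_B|\le8|R_B| .$$

Integrate over $\Omega$, and sum over the at most $(2d+1)^{2\Delta}$ sets $T$. □

Now partition each box of level $j$ according to the residues of the $2d$ coordinates modulo $s$. We call the classes *grids*. A grid has the form $G=g+s\{0,\dots,\rho-1\}^{2d}$. It is *dense* if $|\mathcal A\cap G|>3^{-d}|G|$. For $a\in G$ and $y\in Y^d$ put

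$$v_y(a)=(a-g)^Ty/s\in\mathbb Z^2 .$$

Call $y$ *degenerate* for $G$ if some nonzero real polynomial of degree less than $k$ in two variables vanishes at $v_y(a)$ for more than half of the points $a\in\mathcal A\cap G$.

**(3.5) Lemma.** *At most $3^{16d/k}$ vectors $y\in Y^d$ are degenerate for a dense grid $G$.*

**Proof.** Let $y^1,\dots,y^r$ be a maximal set of degenerate vectors that are linearly independent over $\mathbb C$, and let $P_1,\dots,P_r$ be associated polynomials. A vector in their span is determined by $r$ suitable entries. So there are at most $3^r$ degenerate vectors, and it suffices to show $r\le16d/k$. Assume $r\ge1$, and put $w=\lceil r/4\rceil$.

On average over $a\in\mathcal A\cap G$, more than $r/2$ of the equations $P_i(v_{y^i}(a))=0$ hold. Consequently, more than a third of these points $a$ satisfy at least $w$ of the equations.

By (3.2), all values $v_y(a)$ lie in a square array with at most $4d\rho$ integer points on a side. A nonzero polynomial of degree less than $k$ has at most $4kd\rho$ zeros in this array (Schwartz (1980)).

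Fix $w$ of the vectors $y^i$, and choose $w$ positions in which they have a nonsingular minor. The other $d-w$ entries of $a$, together with the $w$ values $v_{y^i}(a)$, determine $a$. So at most $\rho^{2(d-w)}(4kd\rho)^w=(4kd/\rho)^w|G|$ points of $G$ satisfy these $w$ equations.

There are at most $2^r\le16^w$ ways to choose the $w$ vectors. Hence

$$3^{-d-1}<(64kd/\rho)^w=2^{-kw}.$$

This gives $kw\le4d$, and so $r\le4w\le16d/k$. □

The hypothesis $a^Ty\ne b$ enters in the next lemma.

**(3.6) Lemma.** *Let $G\subseteq B'\subseteq B$, where $G$ is a dense grid and $B',B$ are boxes of levels $j$ and $j+1$. Put $C_2=2^m(m+1)(5dM)^2W+3^{16d/k}$. Then*

$$|\mathcal A\cap G|\,|R_{B'}|\le C_2\sum_{a\in\mathcal A\cap G}(\varepsilon_B(a)+1).$$

**Proof.** Choose $a^1,\dots,a^m$ independently and uniformly from $\mathcal A\cap G$. Call $y$ *good* if no nonzero polynomial of degree less than $k$ vanishes at all of $v_y(a^1),\dots,v_y(a^m)$.

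A nondegenerate $y$ is good with probability at least $2^{-m}$. Indeed, as long as the space of polynomials vanishing at the points chosen so far is nonzero, the next point lowers its dimension with probability at least $1/2$. By (3.5), the expected number of good vectors in $R_{B'}$ is therefore at least

$$2^{-m}\big(|R_{B'}|-3^{16d/k}\big). \tag{3.7}$$

We now bound this number from above. Fix $a^1,\dots,a^m$, put $a^0=a^1$, and fix $\tau\in E$ with $\|\tau\|\le2d\sigma$. For $y\in R_B$ define

$$t_i=(a^i)^Ty-b\quad(1\le i\le m),\qquad t_0=t_1-\tau,\qquad w_i=(t_i-t_1)/s\quad(0\le i\le m).$$

Let $\mu(w)\in\mathbb R^m$ be the vector of the monomials of degree less than $k$, evaluated at $w\in\mathbb R^2$. Put

$$c_i=(-1)^i\det\big(\mu(w_0),\dots,\mu(w_{i-1}),\mu(w_{i+1}),\dots,\mu(w_m)\big).$$

We need three properties of these numbers.

(i) By Cramer's rule, $\sum_{i=0}^mc_iP(w_i)=0$ for every polynomial $P$ of degree less than $k$.

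(ii) For $i\ge1$ we have $w_i=v_y(a^i)-v_y(a^1)\in\mathbb Z^2$. So $c_0$ is an integer, and it is nonzero if $y$ is good.

(iii) By (3.2), each coordinate of each $w_i$ is a polynomial of degree at most one in the bits of $y$, of norm at most $3d\rho$. Hence $c_0c_i=\sum_{|T|\le2\Delta}\gamma_{i,T}\,y^T$, with coefficients independent of $y$ that satisfy $\sum_T|\gamma_{i,T}|\le W$. In particular $|c_0c_i|\le W$.

For $t\in\mathbb R^2$ define

$$K(t)=\int_{[-\theta,\theta]^2}e(\langle\xi,t\rangle)\,d\xi .$$

For $t\in\mathbb Z^2$ we then have

$$[t=0]=K(t)+\int_\Omega e(\langle\xi,t\rangle)\,d\xi. \tag{3.8}$$

Note that $t_i=t_1+sw_i$ and $\|sw_i\|\le2d\sigma$. Expand $e(\langle\xi,sw_i\rangle)$ in its Taylor series up to degree $k-1$. This shows that there is a polynomial $P$ of degree less than $k$, depending on $t_1$ but not on $i$, with

$$|K(t_i)-P(w_i)|\le(2\pi\cdot2\theta\cdot2d\sigma)^k=(8\pi d^2/\Lambda)^k\le3^{-d}.$$

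By (i) and (iii), $|\sum_ic_0c_iK(t_i)|\le(m+1)W3^{-d}$. Since $|R_B|\le3^d$, we get

$$\Big|\sum_{y\in R_B}\sum_{i=0}^mc_0c_iK(t_i)\Big|\le(m+1)W. \tag{3.9}$$

Next, $t_i$ differs from $(a^i)^Ty$ by a constant that does not depend on $y$. Inserting (iii) and applying the Cauchy–Schwarz inequality on $\Omega$, which has area at most 1, gives

$$\Big|\sum_{y\in R_B}c_0c_i\int_\Omega e(\langle\xi,t_i\rangle)\,d\xi\Big|\le W\varepsilon_B(a^i)\qquad(0\le i\le m). \tag{3.10}$$

Finally, $t_i\ne0$ for $i\ge1$, because $a^i\in\mathcal A$ and $y\in R$. Thus

$$\sum_{i=0}^m c_0c_i[t_i=0]=c_0^2[t_0=0].$$

Sum this over $y\in R_B$, and use (ii), (3.8), (3.9) and (3.10). We find that the number of good $y\in R_B$ with $(a^1)^Ty-b=\tau$ is at most

$$W\sum_{i=0}^m(\varepsilon_B(a^i)+1).$$

Every $y\in R_{B'}$ belongs to $R_B$. By (3.2) and the definition of $R_{B'}$, it also satisfies $\|(a^1)^Ty-b\|\le2d(\sigma-1)+1\le2d\sigma$. There are at most $(5dM)^2$ values of $\tau$ in this range. Sum over them, take expectations, and compare with (3.7). The lemma follows. □

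**Proof of Theorem (3.1).** Fix $j<L$, and split the sum $Z_j$ according to the grids. A grid $G$ that is not dense contributes at most $3^{-d}|G|\cdot3^d=|G|$. Applying (3.6) to the dense grids gives

$$Z_j\le|U|+C_2|U|+C_2\sum_{B\text{ of level }j+1}\ \sum_{a\in\mathcal A\cap B}\varepsilon_B(a).$$

By (3.4) and two applications of the Cauchy–Schwarz inequality, the double sum is at most

$$\sum_B\big(|\mathcal A\cap B|\,|R_B|\big)^{1/2}\big(C_1|B|\big)^{1/2}\le\big(C_1Z_{j+1}|U|\big)^{1/2}.$$

Put $z_j=\max\{1,Z_j/|U|\}$ and $\Gamma=3C_2\sqrt{C_1}$. Then $z_j\le\Gamma\sqrt{z_{j+1}}$. Since $z_L\le3^d$ and $2^L\ge d$, we obtain

$$z_0\le\Gamma^2z_L^{1/2^L}\le3\Gamma^2 .$$

By (3.3) and the choice of $k$, we have $\log\Gamma=O(\lambda(d))$. □

## 4. Extension complexity of $P^n_{\rm LO}$ and related polytopes

We pass from rectangles to formulations by the covering argument of Yannakakis (1991), in the form used by Kaibel and Weltge (2015).

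**(4.1) Lemma.** *Let $d\ge2$ and $X\subseteq Y^d$. Let $F$ be a polytope containing points $x^y$, $y\in X$. Suppose that for all $a\in E^d$ and $b\in E$ there is an affine function $\varphi_{a,b}$, nonnegative on $F$, with $\varphi_{a,b}(x^y)=|a^Ty-b|^2$ for all $y\in X$. Then*

$$\operatorname{xc}(F)+1\ge|X|\,2^{-O(\lambda(d))},$$

*with an absolute constant in the exponent.*

**Proof.** Let $F=\pi(Q)$, where $\pi$ is affine and $Q$ is defined by equations and $f$ inequalities. Add the inequality $0\le1$ to the system. For each $y\in X$ choose $w^y\in Q$ with $\pi(w^y)=x^y$.

The set $Q_{a,b}=\{w\in Q\mid\varphi_{a,b}(\pi(w))=0\}$ is a face of $Q$, possibly empty. It contains $w^y$ if and only if $a^Ty=b$. With $M$ and $U$ as in (3.1), put

$$R_i=\{y\in X\mid\text{inequality }i\text{ is strict at }w^y\},$$

$$\mathcal A_{i,b}=\{a\in U\mid\text{inequality }i\text{ is tight at every point of }Q_{a,b}\}.$$

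If $a\in\mathcal A_{i,b}$ and $y\in R_i$, then $w^y\notin Q_{a,b}$, so $a^Ty\ne b$. Thus (3.1) applies to $\mathcal A_{i,b}$, $R_i$ and $b$.

Now take any $(a,y)\in U\times X$, and set $b=a^Ty-1$. Then $\|b\|\le2dM$ and $w^y\notin Q_{a,b}$. Hence some inequality $i$ is tight on $Q_{a,b}$ and strict at $w^y$. (If the face is empty, take $0\le1$.) So $(a,y)$ is one of the pairs counted in (3.1) for this $i$ and $b$. It follows that

$$|U|\,|X|\le(f+1)(4dM+1)^2\,2^{C\lambda(d)}|U| . \qquad\Box$$

We can now prove the main result.

**(4.2) Theorem.** *For $n\ge2$,*

$$2^{\,n-O(n^{4/5}\log n)}\le\operatorname{xc}(P^n_{\rm LO})\le n2^{n-1}.$$

*The same lower bound holds for $P^n_{\rm AC}$, and $\operatorname{xc}(P^n_{\rm AC})\le n2^{n-1}+2n(n-1)$.*

**Proof.** For $y\in\{0,1\}^d$, the function $|a^Ty-b|^2$ is a real polynomial of degree at most two in $y$. It therefore defines a nonnegative affine function on $P^d_{\rm BQ}$. Lemma (4.1) with $X=\{0,1\}^d$ gives $\operatorname{xc}(P^d_{\rm BQ})\ge2^{d-O(\lambda(d))}$.

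For large $n$ take $d=n-\lceil c\sqrt{n\log n}\,\rceil$. By (2.1), $\operatorname{xc}(P^n_{\rm LO})\ge\operatorname{xc}(P^d_{\rm BQ})$. This proves the lower bound, and (1.1) gives the upper bound.

The lower bound carries over to $P^n_{\rm AC}$, of which $P^n_{\rm LO}$ is a face. The acyclic arc sets are exactly the subsets of the acyclic tournaments. Hence $P^n_{\rm AC}=\{x\mid0\le x\le x'\text{ for some }x'\in P^n_{\rm LO}\}$, which gives the last bound. □

**(4.3) Theorem.** *Each of $P^n_{\rm WO}$, $P^n_{\rm IO}$ and $P^n_{\rm SO}$ has extension complexity at least $3^{\,n-O(n^{4/5}\log n)}$. Consequently,*

$$\operatorname{xc}(P^n_{\rm WO})=3^{(1+o(1))n}\qquad\text{and}\qquad\operatorname{xc}(P^n_{\rm IO})=3^{(1+o(1))n}.$$

**Proof.** Take $d=n-3$ for weak orders and $d=n-8$ in the other two cases. By (2.5), Lemma (4.1) applies to the face in (2.4), with $X=Y^d$. The upper bounds are those of Davis-Stober et al. (2018) quoted in Section 1. □

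For semiorders, the flow formulation of size $2^{\Theta(n\log n)}$ can be improved.

**(4.4) Proposition.** $\operatorname{xc}(P^n_{\rm SO})\le2^{O(n\log\log n)}$.

**Proof.** Represent a semiorder by numbers $p_v$ such that $u$ precedes $v$ if and only if $p_u+1<p_v$. After shrinking the numbers slightly and perturbing them, we may assume that their fractional parts are distinct. Let $\ell_v=\lfloor p_v\rfloor$ be the *level* of $v$, and let $\prec$ be the ordering by fractional parts. Then $u$ precedes $v$ if and only if

$$\ell_v-\ell_u\ge2,\qquad\text{or}\qquad\ell_v-\ell_u=1\ \text{ and }\ u\prec v. \tag{4.5}$$

Conversely, any integer levels and any linear ordering $\prec$ define a semiorder by (4.5).

Let $n\ge4$ and $N=\lceil\log n\rceil$. Shorten every gap between consecutive occupied levels to at most 2, and shift the levels. We may then assume that all levels lie strictly between $0$ and $(n+1)N$, and that at most $n/N$ nodes have a level divisible by $N$. *Strip $t$* consists of the nodes with $tN\le\ell_v\le(t+1)N$.

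We construct an acyclic network. Its main nodes are the triples $(t,A,\pi)$ with $0\le t\le n+1$. Here $A\subseteq V$ stands for the set of nodes of level less than $tN$. The ordered list $\pi$ has at most $n/N$ nodes, all outside $A$, and stands for level $tN$. The source is $(0,\emptyset,\emptyset)$ and the sink is $(n+1,V,\emptyset)$.

Consider two main nodes $(t,A,\pi)$ and $(t+1,A',\pi')$ with $A\cup\pi\subseteq A'$, together with an assignment of levels strictly between $tN$ and $(t+1)N$ to $A'\setminus(A\cup\pi)$. These data specify strip $t$. For each such choice, join the two main nodes through a separate copy of the subset network of Section 1 on this strip. In the copy, allow $v$ to be added to $S$ only if all its predecessors in $\pi$ or $\pi'$ belong to $S$.

The arcs are labelled with sets of pairs. The arc entering the copy carries the pairs $(u,v)$ with $u\in A'\setminus A$ and $\ell_v\ge\ell_u+2$. These are determined by the data, since all nodes outside $A'\cup\pi'$ have level greater than $(t+1)N$. The arc adding $v$ to $S$ carries the pairs $(u,v)$ with $u\in S$ and $\ell_v=\ell_u+1$. All other arcs carry nothing.

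A path from source to sink determines the levels and a linear ordering of each strip. Consecutive strips are ordered in the same way on their common level, so these orderings extend, strip by strip, to one ordering $\prec$ of $V$. Along the path, each pair of the semiorder (4.5) appears exactly once as a label. Every semiorder arises in this way. Hence the unit flows project onto $P^n_{\rm SO}$.

There are at most $(n+2)2^n(n+1)^{n/N}=2^{O(n)}$ main nodes, and therefore at most $2^{O(n)}N^n$ arcs. □

## 5. Final remarks

Theorem (4.2) concerns descriptions that are complete, and hence exact for every objective function. It does not conflict with the observation of Grötschel, Jünger and Reinelt (1985) that the 3-dicycle inequalities alone solve many practical instances. It does show that no choice of auxiliary variables can extend their partial system to a complete one with $(2-\epsilon)^n$ inequalities, for fixed $\epsilon>0$ and large $n$.

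We have determined the exponent only, and we do not know whether $\operatorname{xc}(P^n_{\rm LO})\ge2^n/n^{O(1)}$. Sharpening Theorem (3.1) would not settle this by itself, because the face in (2.1) uses about $\sqrt{n\log n}$ auxiliary nodes. For semiorders, a gap remains between (4.3) and (4.4).

The functions $|a^Ty-b|^2$ are sums of two squares, so our counting argument says nothing about semidefinite formulations. Theorem (2.1) is not subject to this restriction. It transfers any exponential lower bound for semidefinite formulations of $P^d_{\rm BQ}$ to $P^n_{\rm LO}$ with the same base, up to a subexponential factor.
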